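\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Rr}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Local Differential Privacy itself Explores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private reinforcement learning (RL) algorithms usually have two components: noise that protects the users, and a bonus or a sampling step that explores. Exploration noise was recently shown to provide some privacy. In this work we prove a converse. Suppose that users report their trajectories through \emph{any} unbiased, locally differentially private randomizer with light tails. Then a deterministic agent with no bonus, which splits the reward reports into groups and plans greedily on each group in turn, has regret $\tilde O(\sqrt K)$ over $K$ episodes in every tabular MDP, with polynomial dependence on the other parameters. Exploration is deduced from the privacy inequality, and without privacy the same agent has linear regret. We also study a single greedy model under Gaussian noise. If the noise has a component shared across states, its expected regret under $\varepsilon$-local privacy is $\tilde O(H^3S^2A\sqrt K/\varepsilon)$ for $S$ states, $A$ actions and horizon $H$. If noise of the same size is independent across states, the regret is still sublinear, but it can remain nearly linear for a number of episodes doubly exponential in $S$.
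\end{abstract}

\section{Introduction}

An agent in online reinforcement learning (RL) observes only the consequences of its own actions. If it always follows the policy that looks best on past data, it may never discover a better one, so learning algorithms explore on purpose. In applications such as treatment selection and recommendation, each episode is also the record of one person, and the algorithm has to protect that record.

Differential privacy \cite{dwork} is the usual form of this protection. Under joint differential privacy (JDP), a trusted agent hides each user from all the others \cite{vietri}. Under local differential privacy (LDP), each user randomizes her trajectory before the agent sees it \cite{duchi,garcelon}. The standard algorithms in both models treat the privacy noise as an additional estimation error and enlarge an exploration bonus to cover it \cite{vietri,garcelon,chowdhury,qiao}.

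Lu, Gajane, Bai and Talebi \cite{lu} asked how privacy noise and randomized exploration are related. They proved that the noise of Randomized Least Squares Value Iteration (RLSVI) \cite{osband19,russo} makes it JDP for rewards, with a privacy parameter linear in the number $K$ of episodes. This leaves the opposite direction open: if an agent is already required to be private, does it still need to explore? A local randomizer must hide where its user has been, so it puts noise even on state-action pairs that nobody visits, and those are the pairs that need exploring. However, the agent does not choose this noise and cannot redraw it. Each report stays in the data forever and influences which data are collected next.

In this work we show that local privacy noise is enough for deep exploration, and we identify a way in which it can fail.

\begin{enumerate}
\item \emph{Privacy implies exploration} (Theorem~\ref{thm:main}). For every unbiased $(\varepsilon,\delta)$-LDP randomizer with subexponential errors and small $\delta$, greedy planning on rotating groups of reports has regret $\tilde O(\sqrt K)$ with high probability in every tabular MDP. All other factors are polynomial. The agent has no bonus, no optimistic initialization and no randomness. The noise may be asymmetric, correlated across coordinates and dependent on the trajectory.
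\item \emph{One greedy model suffices when the noise is shared} (Theorem~\ref{thm:single}). If each user adds one common centered Gaussian variable to all reward coordinates of her report, no splitting is needed. The expected regret under $\varepsilon$-LDP is $\tilde O(H^3S^2A\sqrt K/\varepsilon)$, the rate that DP-UCBVI \cite{qiao} obtains with bonuses.
\item \emph{One greedy model is very slow when the noise is independent} (Theorems~\ref{thm:single} and~\ref{thm:lower}). With the same marginal variances and independent coordinates, the expected regret is $\tilde O(\sqrt K)$ in bandits and sublinear in every MDP. But already for $H=2$ it can be nearly linear for $\exp(e^{cS})$ episodes.
\end{enumerate}

These protocols protect whole trajectories, with a privacy parameter that does not depend on $K$. To our knowledge, the first two results are the first regret bounds for general MDPs in which the noise in the users' reports is the only source of exploration.

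\subsection{Related work}

The privacy of Thompson sampling was studied in \cite{tossou,ou,hu}, and \cite{lu} extended this line to RLSVI. Riyazat and Ukwatta \cite{riyazat} observe that privacy noise inflates the variance of Thompson sampling, but they keep the sampling step. Regret minimization under LDP was introduced in \cite{garcelon} and improved in \cite{chowdhury,qiao,richard}, and a lower bound of order $H^2S\sqrt K/\varepsilon$ appears in \cite{ldplower}. Our $\sqrt K$ rates are therefore optimal in $K$ up to logarithms. We do not improve the best polynomial factors of algorithms that explore explicitly.

In online learning, privacy has been used as a stability property \cite{abernethy}, and a random-walk perturbation suffices under full information \cite{devroye}. Greedy bandit algorithms succeed when the contexts are diverse, with or without privacy \cite{han,kannan}. We make no such assumption.

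Our groups resemble the members of an ensemble. Ensembles are usually made to explore by randomized priors or perturbed targets \cite{osband18,janz24,janz26}, or by taking the most optimistic of several batch estimates \cite{cassel}. As in \cite{janz24,janz26}, we control persistent noise uniformly over directions.

We use several other known ideas. Charging pessimism to optimism is standard for randomized exploration \cite{russo}. Privacy is known to force variance on unbiased estimators \cite{nikolov}. A common seed for all states comes from Single Seed Randomization \cite{xiong}, where the agent redraws it in every episode. Comparison with a policy covered by the data comes from offline RL \cite{jin}. Our lower bound accumulates the negative bias of adaptively sampled means \cite{nie} over many blocks, as Hamidi and Bayati \cite{hamidi} did for linear Thompson sampling.

\section{Models and preliminaries}

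We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We set $\ell:=7+\log(SAHK)$, and $\tilde O$ hides powers of $\ell$.

\subsection{Episodic reinforcement learning}

We consider an MDP with state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, horizon $H$, a fixed initial state and rewards in $[0,1]$. A \emph{pair} $x=(h,s,a)$ is a state and an action at step $h$. It has mean reward $r(x)$ and transition law $P(\cdot|x)$.

All policies are deterministic and Markov. For a policy $\pi$, let $d^\pi(x)$ be the probability of visiting $x$, let $V^\pi_h$ be the value function at step $h$, and let $V^\pi$ be the value of the initial state. We fix an optimal policy $\pi^\star$, with value $V^\star$, and let
\[
\X^\star:=\{x:d^{\pi^\star}(x)>0\}.
\]
This set contains at most $S$ pairs at each step.

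Episodes are numbered $k=0,\dots,K-1$, and user $k$ follows the policy $\pi_k$. We define
\[
\reg_k:=V^\star-V^{\pi_k},\qquad \Regret(K):=\sum_{k<K}\reg_k,\qquad N_t(x):=\sum_{k<t}d^{\pi_k}(x).
\]
The expected counts $N_t(x)$ are used only in the analysis.

\subsection{Local differential privacy under episodic RL}

A trajectory $\tau\in(\mathcal S\times\mathcal A\times[0,1])^H\times\mathcal S$ is encoded by its transition and reward statistics. For $x=(h,s,a)$, these are
\[
\phi^\tau(x,s'):=\one\{(s_h,a_h,s_{h+1})=(s,a,s')\},\qquad
\psi^\tau(x):=r_h\,\one\{(s_h,a_h)=(s,a)\}.
\]
A \emph{randomizer} $\Rr$ maps $\tau$ to a random report $(\tilde\phi,\tilde\psi)$ of the same shape. User $k$ applies $\Rr$ with fresh randomness and sends only her report $(\tilde\phi_k,\tilde\psi_k)$.

\begin{definition}[Local differential privacy \cite{duchi,garcelon}]
The randomizer $\Rr$ is $(\varepsilon,\delta)$-LDP if $\P[\Rr(\tau)\in F]\le e^\varepsilon\,\P[\Rr(\tau')\in F]+\delta$ for all trajectories $\tau,\tau'$ and all measurable $F$.
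\end{definition}

A user affects the other users only through her report, so such a protocol is also $(\varepsilon,\delta)$-JDP. We call a random variable $y$ \emph{$\sigma$-subexponential} if $\E e^{|y|/\sigma}\le2$.

\begin{definition}[Accuracy]
For $\sigma\ge1$, the randomizer $\Rr$ is \emph{unbiased and $\sigma$-accurate} if, for every $\tau$, each coordinate of $\Rr(\tau)-(\phi^\tau,\psi^\tau)$ has mean zero and is $\sigma$-subexponential.
\end{definition}

The Laplace mechanism, the Gaussian mechanism and debiased randomized response are of this kind. For example, the statistics have $\ell_1$-sensitivity at most $4H$, so for $\varepsilon\le 1$ Laplace noise gives $(\varepsilon,0)$-LDP with $\sigma=8H/\varepsilon$.

We will use Bernstein's maximal inequality in the following form. If $(y_k)$ are martingale differences that are conditionally $\sigma$-subexponential, then with probability at least $1-2e^{-q}$,
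\begin{equation}\label{eq:bernstein}
\max_{j\le t}\Big|\sum_{k<j}y_k\Big|\le C\sigma\big(\sqrt{tq}+q\big).
\end{equation}

\section{Local privacy implies exploration}\label{sec:main}

In this section we analyze greedy planning with an arbitrary randomizer (Algorithm~\ref{alg}). We first express the error of the estimated values in terms of the noise (Lemma~\ref{lem:value}). We then show that privacy forces each report to fluctuate along the optimal policy, even if that policy has never been played (Lemma~\ref{lem:privacy}). These fluctuations survive adaptive data collection (Lemma~\ref{lem:spread}), which gives the regret bound (Theorem~\ref{thm:main}).

\paragraph{Notation for empirical estimates}
There are $M$ groups, and user $k$ belongs to group $k\bmod M$. For a large absolute constant $C_0$, let
\[
\theta_t:=C_0\sigma\ell\sqrt t,\qquad \lambda_t:=3S\theta_t .
\]
From the first $t$ reports the agent computes
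\begin{equation}\label{eq:estimates}
\begin{aligned}
\hat N_t(x,s')&:=\Big(\sum_{k<t}\tilde\phi_k(x,s')-\theta_t\Big)^+, &
D_t(x)&:=\lambda_t+\sum_{s'}\hat N_t(x,s'),\\
\hat P_t(s'|x)&:=\frac{\hat N_t(x,s')}{D_t(x)}, &
\hat r^m_t(x)&:=\frac{M}{D_t(x)}\sum_{k<t,\ k\bmod M=m}\tilde\psi_k(x).
\end{aligned}
\end{equation}
The kernel $\hat P_t$ has total mass less than one, and the missing mass ends the episode with no further reward. Let $\hat V^{m,\pi}_t$ be the value of $\pi$ in the model $(\hat P_t,\hat r^m_t)$, and let $\hat d^\pi_t$ be its visit probabilities under $\hat P_t$.

\paragraph{Implementation details}
The agent pools all transition reports and keeps the reward reports of each group separate. Each greedy policy is given to one user from every group, so all groups see the same sequence of policies. For $M=1$, the algorithm is ordinary greedy planning, updated after each episode.

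\begin{algorithm}[h]
\caption{Greedy planning on private reports}\label{alg}
\KwIn{number of groups $M$, accuracy $\sigma$, number of episodes $K$}
Give an arbitrary fixed policy to the first $M^2$ users\;
\For{each epoch of $M^2$ episodes, starting at $t=M^2,2M^2,\dots$}{
  Compute the estimates \eqref{eq:estimates}\;
  \For{$m=0,\dots,M-1$}{
    Find a policy $\pi^{(m)}$ that maximizes $\hat V^{m,\pi}_t$, by value iteration\;
    Give $\pi^{(m)}$ to the next $M$ users and collect their reports\;
  }
}
\end{algorithm}

\begin{remark}
Without privacy, Algorithm~\ref{alg} does not explore. Let $\Rr$ be the identity and $H=1$, with two actions that pay $1/2$ and $1$. If the initial policy takes the first action, every group estimates the second action at zero forever. The regret is $K/2$ for every $M$.
\end{remark}

The accumulated reward noise of group $m$ is
\[
\xi^m_t(x):=M\sum_{k<t,\ k\bmod M=m}\tilde\psi_k(x)-N_t(x)r(x).
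\]
At the start of an epoch, each group accounts for exactly $N_t(x)/M$ expected visits. Hence $\xi^m_t(x)/M$ is a sum of $t/M$ martingale differences $\tilde\psi_k(x)-d^{\pi_k}(x)r(x)$, each conditionally $C\sigma$-subexponential.

For the analysis, we let the process run for $2K$ episodes. Let $\Ev$ be the event that, at every epoch start $0<t\le2K$ and for all $x,s',m$,
\begin{equation}\label{eq:event}
\Big|\sum_{k<t}\tilde\phi_k(x,s')-N_t(x)P(s'|x)\Big|\le\theta_t,\qquad
\Big|\frac1M\sum_{m}\xi^m_t(x)\Big|\le\theta_t,\qquad
|\xi^m_t(x)|\le\sqrt M\,\theta_t .
\end{equation}
By \eqref{eq:bernstein} and a union bound, $\P(\Ev)\ge1-e^{-\ell}/2$ when $C_0$ is large enough.

The next lemma shows that the threshold $\theta_t$ and the ridge term $\lambda_t$ only lower the estimated values. Any optimism has to come from the noise.

\begin{lemma}\label{lem:value}
On $\Ev$ we have $\hat P_t\le P$ entrywise, $\hat d^\pi_t\le d^\pi$, $\|P(\cdot|x)-\hat P_t(\cdot|x)\|_1=\lambda_t/D_t(x)$, and $N_t+1\le D_t\le N_t+\lambda_t$. Moreover, for every $\pi$ and $m$,
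\begin{equation}\label{eq:value}
\hat V^{m,\pi}_t-V^\pi=\sum_x\frac{\hat d^\pi_t(x)}{D_t(x)}\big(\xi^m_t(x)-b^\pi_t(x)\big),
\end{equation}
where $b^\pi_t(x)\in[0,H\lambda_t]$ does not depend on $m$.
\end{lemma}

\begin{proof}
By \eqref{eq:event}, $N_t(x)P(s'|x)-2\theta_t\le\hat N_t(x,s')\le N_t(x)P(s'|x)$. Summing over $s'$ gives $N_t+S\theta_t\le D_t\le N_t+\lambda_t$. It follows that $\hat P_t\le P$, and hence $\hat d^\pi_t\le d^\pi$. The $\ell_1$ distance is the missing mass of $\hat P_t(\cdot|x)$, which is $\lambda_t/D_t(x)$.

Subtracting the Bellman equations of $\pi$ in the two models and unrolling them under $\hat P_t$ gives
\[
\hat V^{m,\pi}_t-V^\pi=\sum_{x=(h,s,a)}\hat d^\pi_t(x)\Big(\hat r^m_t(x)-r(x)-\ip{P(\cdot|x)-\hat P_t(\cdot|x),V^\pi_{h+1}}\Big).
\]
Since $\hat r^m_t=(N_tr+\xi^m_t)/D_t$, this is \eqref{eq:value} with
\[
b^\pi_t(x)=\big(D_t(x)-N_t(x)\big)r(x)+D_t(x)\ip{P(\cdot|x)-\hat P_t(\cdot|x),V^\pi_{h+1}} .
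\]
The first term lies in $[0,\lambda_t]$ and the second in $[0,(H-1)\lambda_t]$.
\end{proof}

Define the width $w_t(\pi):=\sum_xd^\pi(x)/(N_t(x)+1)$. By Lemma~\ref{lem:value},
\begin{equation}\label{eq:width}
|\hat V^{m,\pi}_t-V^\pi|\le\big(\|\xi^m_t\|_\infty+H\lambda_t\big)\,w_t(\pi).
\end{equation}
The widths satisfy
\begin{equation}\label{eq:count}
\sum_{k<t}w_t(\pi_k)\le SAH,\qquad \sum_{k<T}w_k(\pi_k)\le2SAH\log(T+1).
\end{equation}
The first bound follows from the definition of $N_t$. The second follows from $z\le2\log(1+z)$ on $[0,1]$ by telescoping.

We now bring in privacy. Let
\[
v:=\frac1{8S\sinh\varepsilon}.
\]

\begin{lemma}[Privacy forces fluctuation]\label{lem:privacy}
Let $\Rr$ be unbiased, $\sigma$-accurate and $(\varepsilon,\delta)$-LDP with $\delta\le(24S\sigma)^{-2}$. For every probability vector $u$ on $\X^\star$, every trajectory $\tau$ and every real $z$, the report $\Rr(\tau)$ satisfies $\E|\ip{u,\tilde\psi}-z|\ge v$. In particular, $v\le\sigma$.
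\end{lemma}

\begin{proof}
A trajectory with zero rewards has $\ip{u,\psi}=0$. A trajectory that collects reward $1$ at a pair of largest weight in each step has $\ip{u,\psi}\ge1/S$. One of the two, which we call $\tau'$, satisfies $|\ip{u,\psi^{\tau'}-\psi^\tau}|\ge1/(2S)$.

Write $\E$ and $\E'$ for expectations under $\Rr(\tau)$ and $\Rr(\tau')$. Let $g=\pm\ip{u,\tilde\psi-\psi^\tau}$, with the sign chosen so that $\E'g\ge1/(2S)$. Then $\E g=0$, and the $L^2$ norm of $g$ is at most $\sqrt2\sigma+1\le3\sigma$ under both laws.

By LDP, the part of either law that exceeds $e^\varepsilon$ times the other has mass at most $\delta$. Applying Cauchy--Schwarz to that part gives
\[
\E'g^+\le e^\varepsilon\E g^++3\sigma\sqrt\delta,\qquad \E g^-\le e^\varepsilon\E'g^-+3\sigma\sqrt\delta .
\]
Since $\E g^+=\E g^-=\E|g|/2$, we obtain
\[
\frac1{2S}\le\E'g\le\sinh(\varepsilon)\,\E|g|+6\sigma\sqrt\delta\le\sinh(\varepsilon)\,\E|g|+\frac1{4S}.
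\]
Thus $\E|g|\ge2v$. As $g$ is centered, $\E|g|\le\E|g-z|+|z|\le2\E|g-z|$ for all $z$. Finally, $\E|g|\le\sigma$ by accuracy.
\end{proof}

The direction $u=\hat d^{\pi^\star}_t/D_t$ that appears in \eqref{eq:value} depends on the noise of every group, and so does the law of each new report. We therefore need a statement that holds for all directions at once and allows dependence between groups. For a large absolute constant $C_1$, set
\begin{equation}\label{eq:M}
M:=\big\lceil C_1(HS\sigma\ell/v)^2\big\rceil .
\end{equation}

\begin{lemma}[The groups disagree]\label{lem:spread}
Under the assumptions of Lemma~\ref{lem:privacy}, with probability at least $1-e^{-\ell}$, the event $\Ev$ holds and
\[
\frac1M\sum_m|\ip{u,\xi^m_t}|\ge\frac{v\sqrt{Mt}}{200}\,\|u\|_1
\]
for every epoch start $0<t\le K$ and every nonnegative $u$ supported on $\X^\star$.
\end{lemma}

\begin{proof}
We may assume $M^2\le K$. Fix $t$ and a probability vector $u$ on $\X^\star$. Let
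\[
y_k:=\sum_xu(x)\big(\tilde\psi_k(x)-d^{\pi_k}(x)r(x)\big).
\]
Given the past, $y_k$ is centered and $C\sigma$-subexponential. Conditioning further on the trajectory and applying Lemma~\ref{lem:privacy} shows that $\E[|y_k|\mid\text{past}]\ge v$.

Let $Z_m$ be the running sum of the $y_k$ in group $m$. Put $a:=v\sqrt{t/M}\ge v$ and
\[
f(z):=\sqrt{z^2+a^2}-a,\qquad \Phi:=\sum_mf(Z_m).
\]
The function $f$ is convex and $1$-Lipschitz. Hence $\Phi$ is the sum of a nondecreasing predictable process $\Lambda$ and a martingale with conditionally $C\sigma$-subexponential increments. Apply \eqref{eq:bernstein} with $q=CSH\ell$. For large $C_1$ we have $q\le M\le t$, and with probability at least $1-2e^{-q}$ the martingale stays within
\[
C\sigma\sqrt{tq}\le v\sqrt{Mt}/100=Ma/100
\]
of zero. We work on this event.

Suppose that $|z|\le a$. Since $f''\ge1/(12a)$ on $[-2a,2a]$,
\[
f(z+y)-f(z)-f'(z)y\ge\chi(|y|)/(12a),
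\]
where $\chi(p)=p^2/2$ for $p\le a$ and $\chi(p)=ap-a^2/2$ for $p>a$. The function $\chi$ is convex and increasing. By Jensen's inequality, a report to a group with $|Z_m|\le a$ therefore increases $\Lambda$ by at least $v^2/(24a)$.

Divide the first $t$ episodes into $t/M$ rounds, each containing one report for every group. There are two cases.
\begin{itemize}
\item Every round begins with $|Z_m|\le a$ for at least half of the groups. Then the final value of $\Lambda$ is at least $\frac tM\cdot\frac M2\cdot\frac{v^2}{24a}=Ma/48$.
\item Some round begins with $|Z_m|>a$ for more than half of the groups. At that time $\Phi\ge(\sqrt2-1)Ma/2\ge Ma/5$, so $\Lambda\ge Ma/48$ from then on.
\end{itemize}
In both cases the final value of $\Phi$ is at least $Ma/48-Ma/100\ge Ma/100$. Since $f(z)\le|z|$ and $\ip{u,\xi^m_t}=MZ_m$ at time $t$,
\[
\frac1M\sum_m|\ip{u,\xi^m_t}|=\sum_m|Z_m|\ge v\sqrt{Mt}/100 .
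\]

Now take a union bound over $t$ and over an $\ell_1$-net of the probability vectors on $\X^\star$ with radius $v/(200C_0\sigma\ell)$. The net has at most $(CM)^{SH}\le e^{CSH\ell}$ points, so a large enough constant in $q$ makes the total failure probability at most $e^{-\ell}/2$. On $\Ev$, moving $u$ to the nearest net point changes the left-hand side by at most $v\sqrt{Mt}/200$. Homogeneity in $u$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Rr$ be any unbiased, $\sigma$-accurate, $(\varepsilon,\delta)$-LDP randomizer with $\delta\le(24S\sigma)^{-2}$, and choose $M$ as in \eqref{eq:M}. In every MDP, with probability at least $1-1/(SAHK)$, Algorithm~\ref{alg} satisfies
\[
\Regret(K)\le CH^2S^3A\,\sigma^2\sinh(\varepsilon)\,\ell^3\sqrt K+CSAH^2M^2\ell .
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:spread} and consider an epoch that starts at $t>0$. Let $u:=\hat d^{\pi^\star}_t/D_t$, which is nonnegative and supported on $\X^\star$. By \eqref{eq:value},
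\[
X_m:=\hat V^{m,\pi^\star}_t-V^\star=\ip{u,\xi^m_t-b^{\pi^\star}_t}.
\]
The second inequality in \eqref{eq:event} gives $|\frac1M\sum_mX_m|\le2H\lambda_t\|u\|_1$. For large $C_1$, Lemma~\ref{lem:spread} gives
\[
\frac1M\sum_m|X_m|\ge\Big(\frac{v\sqrt{Mt}}{200}-H\lambda_t\Big)\|u\|_1\ge6H\lambda_t\|u\|_1 .
\]
Hence $\sum_m(X_m^--X_m^+)\le\frac13\sum_m(X_m^-+X_m^+)$, that is, $\sum_mX_m^-\le2\sum_mX_m^+$.

Let $e_m:=\hat V^{m,\pi^{(m)}}_t-V^{\pi^{(m)}}$. Since $\pi^{(m)}$ is greedy,
\[
X_m+\big(V^\star-V^{\pi^{(m)}}\big)\le e_m .
\]
This implies both $X_m^+\le|e_m|$ and $V^\star-V^{\pi^{(m)}}\le|e_m|+X_m^-$. Therefore
\[
\sum_m\big(V^\star-V^{\pi^{(m)}}\big)\le3\sum_m|e_m|\le C\sigma\ell\sqrt{MK}\sum_mw_t(\pi^{(m)}),
\]
where the last step uses \eqref{eq:event}, \eqref{eq:width} and $\sqrt M\ge HS$.

Discard the first epoch, the last epoch, and every epoch during which some $N_k(x)+1$ more than doubles. At most $CSAH\ell$ epochs are discarded, and each costs at most $HM^2$. In the remaining epochs, each $\pi^{(m)}$ is played exactly $M$ times and $w_t(\pi_k)\le2w_k(\pi_k)$. By \eqref{eq:count}, their total regret is at most $CSAH\sigma\ell^2\sqrt{MK}$. It remains to substitute $\sqrt M\le CHS^2\sigma\ell\sinh\varepsilon$.
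\end{proof}

At a fixed accuracy $\sigma$, this bound improves as the privacy guarantee gets stronger. For the usual calibration of $\sigma$ it takes the following form.

\begin{corollary}
If in addition $\varepsilon\le1$ and $\sigma=O(H/\varepsilon)$, then $M=\tilde O(H^4S^4)$ and, with the same probability, $\Regret(K)=\tilde O(H^4S^3A\sqrt K/\varepsilon+H^{10}S^9A)$.
\end{corollary}

\section{Exploration with a single greedy model}\label{sec:single}

We now take $M=1$ and drop the index $m$. Each user applies an unbiased, $\sigma$-accurate base randomizer and then adds an independent vector with law $\mathcal N(0,\omega^2\Gamma)$ to her reward coordinates. Here $\Gamma$ is a correlation matrix, and we assume throughout this section that
\[
\omega\ge\omega_0:=2H\lambda_1\ell=\tilde O(HS\sigma).
\]
The report is still unbiased and is at least as private as the base report. If the base randomizer is Gaussian, the result is again a Gaussian mechanism. We call the noise \emph{shared} if every entry of $\Gamma$ is $1$, and \emph{independent} if $\Gamma$ is the identity.

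After $k$ reports, the added noise at $x$ is $\omega B_k(x)$, where $B(x)$ is a standard Gaussian random walk. In this section, $\Ev$ denotes the event that \eqref{eq:event} holds for the base reports and that $|B_k(x)-B_j(x)|\le C_0\sqrt{\ell|k-j|}$ for all $x$ and all $j,k\le2K$. Then $\P(\Ev)\ge1-e^{-\ell}$. Lemma~\ref{lem:value} still holds with $\xi_k$ denoting the total reward noise, and
\begin{equation}\label{eq:walk}
|\xi_k(x)-b^\pi_k(x)-\omega B_k(x)|\le2H\lambda_k\le\omega\sqrt k/\ell .
\end{equation}
Thus $|\hat V^\pi_k-V^\pi|\le C\omega\sqrt{\ell k}\,w_k(\pi)$. By \eqref{eq:count}, with $G:=CSAH\omega\ell^{3/2}$,
\begin{equation}\label{eq:G}
\sum_{i<k}|\hat V^{\pi_i}_k-V^{\pi_i}|\le G\sqrt k,\qquad
\sum_{1\le k<T}|\hat V^{\pi_k}_k-V^{\pi_k}|\le G\sqrt T .
\end{equation}

A random walk can be negative for most of the run, so optimism with constant probability in each episode is not available. We use instead the fact that a greedy agent nearly keeps any value it has once attained. For a nonempty set $I$ of episodes, let $\reg(I)$ be the average of $\reg_k$ over $I$.

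\begin{lemma}[Progress is retained]\label{lem:ratchet}
Let $I,I'\subseteq[0,T)$ be nonempty sets of episodes, with $T\le2K$, such that all of $I$ precedes all of $I'$. On $\Ev$,
\[
\reg(I')\le\reg(I)+G\sqrt T\,\big(1/|I|+1/|I'|\big).
\]
\end{lemma}

\begin{proof}
For $i\in I$ and $k\in I'$, we have $\hat V^{\pi_k}_k\ge\hat V^{\pi_i}_k$. Hence
\[
\reg_k\le\reg_i+|\hat V^{\pi_i}_k-V^{\pi_i}|+|\hat V^{\pi_k}_k-V^{\pi_k}| .
\]
Average over $i$ and $k$, and apply \eqref{eq:G}.
\end{proof}

Call a time $k\ge1$ a \emph{hit} if $B_k(x)\ge2\sqrt k/\ell$ for all $x\in\X^\star$. Hits depend only on the added noise. The next lemma bounds the regret by the probability of a long wait for a hit.

\begin{lemma}\label{lem:hits}
Let $0<\gamma\le1/2$. Suppose that $\P(\text{no hit in }[t,T))\le C(t/T)^\gamma$ for all integers $1\le t<T\le K$. Then $\E\Regret(K)\le CSAH\omega\ell^6K^{1-\gamma}$.
\end{lemma}

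\begin{proof}
Work on $\Ev$. Let $j$ be a hit, let $\eta:=(C_0^2\ell^3)^{-1}$, and let $I$ be the set of integers in $[(1-\eta)j,j]$, so that $|I|\ge\eta j$. For $k\in I$ and $x\in\X^\star$,
\[
B_k(x)\ge2\sqrt j/\ell-C_0\sqrt{\ell\eta j}\ge\sqrt k/\ell .
\]
By \eqref{eq:value} and \eqref{eq:walk}, $\hat V^{\pi_k}_k\ge\hat V^{\pi^\star}_k\ge V^\star$ for these $k$. The second bound in \eqref{eq:G} then gives $\reg(I)\le CG\ell^3/\sqrt j$.

Let $I_p$ be the set of episodes in $[2^p,2^{p+1})$, for $2^p<K$. Apply Lemma~\ref{lem:ratchet} to $I$ and the first block with $2^p>j$, and then to each later pair of consecutive blocks. The first application adds at most $CG\ell^3/\sqrt j$. The later ones add $CG2^{-p/2}$ each, which sums to at most $CG/\sqrt j$. Thus
\[
\reg(I_p)\le CG\ell^3/\sqrt{j_p},
\]
where $j_p$ is the last hit before $2^p$. If there is no such hit, we put $j_p=1$, and the bound holds because $\reg_k\le H$.

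By assumption, $\P(j_p<2^i)\le C2^{(i-p)\gamma}$ for $1\le i\le p$. For $p\ge1$ this gives
\[
\E\,j_p^{-1/2}\le\sum_{i=1}^p2^{-(i-1)/2}\,\P(j_p<2^i)\le C\ell\,2^{-p\gamma}.
\]
Multiply by $2^pCG\ell^3$ and sum over $p$. The first two episodes and the complement of $\Ev$ contribute at most $2H+1$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $M=1$ and $\omega=\omega_0$. In every MDP, Algorithm~\ref{alg} satisfies
\[
\E\Regret(K)=\tilde O\big(H^2S^2A\,\sigma\,K^{1-\gamma}\big),
\]
with $\gamma=1/2$ if the noise is shared or $H=1$, and $\gamma=3^{-SH-1}$ if the noise is independent. In particular, for $\varepsilon\le1$, shared noise on top of the Laplace mechanism is $(\varepsilon,0)$-LDP and gives $\E\Regret(K)=\tilde O(H^3S^2A\sqrt K/\varepsilon)$.
\end{theorem}

\begin{proof}
We verify the assumption of Lemma~\ref{lem:hits}.

If the noise is shared or $H=1$, then hits are determined by a single walk $B$. Let $F$ be the event that $B_k<0$ throughout $[t,T)$. On $F$, the maximum of $B_0,\dots,B_{T-1}$ is attained before time $t$. For a walk with i.i.d.\ symmetric continuous steps, the discrete arcsine law \cite[Chapter XII]{feller} states that this maximum is attained at $j$ with probability $a_ja_{T-1-j}$, where $a_j=\binom{2j}j4^{-j}\le(j+1)^{-1/2}$. Summing over $j<t$ gives $\P(F)\le C\sqrt{t/T}$.

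Having no hit in $[t,T)$ is the event $F$ for the shifted walk $B_k-2\sqrt k/\ell$. The vector $\mu$ of shifts of its steps satisfies $\|\mu\|_2^2\le\sum_{k\le K}4/(\ell^2k)\le4/\ell$. H\"older's inequality for the Gaussian likelihood ratio, as used for R\'enyi privacy in \cite{mironov}, gives
\[
\P(\text{no hit in }[t,T))\le e^{\ell\|\mu\|_2^2/2}\,\P(F)^{1-1/\ell}\le C\sqrt{t/T}.
\]
The last step uses $K^{1/\ell}\le e$.

If the noise is independent, consider the vectors $(B_k(x)/\sqrt k)_{x\in\X^\star}$ at times $k=t,4t,16t,\dots$. They form a stationary Gaussian autoregression with coefficient $1/2$. The hit region has stationary probability $p\ge3^{-SH}$.

In the Hermite basis, the transition operator $\mathcal K$ has eigenvalues $1,\frac12,\frac14,\dots$, and the eigenvalue $1$ belongs only to the constants. So $\mathcal K=(\Pi+\mathcal K')/2$, where $\Pi$ projects onto the constants and $\|\mathcal K'\|\le1$. The compression of $\mathcal K$ to the complement of the hit region therefore has norm at most $(1-p)/2+1/2=1-p/2$. It follows that
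\[
\P(\text{no hit in }[t,T))\le(1-p/2)^{\log_4(T/t)-1}\le2\,(t/T)^{p/3}.\qedhere
\]
\end{proof}

The shared case is borderline. A hit at time $j$ leaves a loss of order $j^{-1/2}$ per episode, and the arcsine law has exactly the exponent $1/2$ needed to offset it.

The bound for independent noise becomes useful only when $K$ is doubly exponential in $SH$. The next theorem shows that a doubly exponential delay in $S$ does occur, even for larger $\omega$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $S_0$ such that the following holds. Let $S\ge S_0$, $A=S$, $H=2$ and $K\le\exp(e^{cS})$. There is an MDP in which Algorithm~\ref{alg} with $M=1$, any base randomizer and independent noise of any size $\omega\ge\omega_0$ satisfies
\[
\E\Regret(K)\ge\frac K{2(S\ell)^4}-S\omega\sqrt K .
\]
\end{theorem}

The proof is in the appendix. The optimal action leads to a random cluster of states, and each cluster can also be entered through slightly worse side actions. When the noise of a cluster is positive, the agent enters it from the side, which raises its count and dilutes that noise. When the noise is negative, the agent stays away, and the noise keeps its weight. The optimal action averages over all clusters and is therefore underestimated. Hence Theorem~\ref{thm:main} is false for $M=1$.

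\section{Discussion}

We have shown that local privacy and unbiasedness force enough fluctuation for deep exploration, whatever the form of the noise. Together with \cite{lu}, this relates exploration noise and privacy noise in both directions. What limits privacy noise as an explorer is its persistence, because a greedy agent dilutes its positive part and keeps its negative part. Splitting the reports or correlating the noise across states removes this obstacle.

The results have several limitations. In Theorem~\ref{thm:main} no noise is added beyond that of the given randomizer, but splitting deliberately prevents this noise from averaging out, and the polynomial factors are large. In Theorem~\ref{thm:single} no splitting is needed, but the reward reports carry more noise than privacy requires, and the bound is in expectation. Theorem~\ref{thm:lower} concerns the estimator \eqref{eq:estimates} and does not cover every use of a single model.

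It remains open whether a greedy agent can attain the optimal dependence on $S$, $A$ and $H$ under LDP, and whether Theorem~\ref{thm:main} extends to function approximation. Another question is whether the much smaller noise of central mechanisms can replace the randomized prior in a bootstrapped ensemble.

\appendix
\section{Technical appendix: proof of Theorem~\ref{thm:lower}}

We will fix absolute constants $\rho\in(0,1)$, $J$ and $L\ge J+2$, in this order. Other constants may depend on them, and $o(1)$ denotes a quantity that tends to zero uniformly as $S\to\infty$. Put
\[
n:=\lfloor(S-1)/L\rfloor,\qquad \Delta:=(S\ell)^{-4}.
\]

\paragraph{The MDP}
All rewards are deterministic. At step 2 there are $n$ clusters of $L$ states and one further state $s_0$. Any remaining states are unreachable. At a cluster state, one \emph{good} action pays $1/2$ and the others pay $0$. At $s_0$, all actions pay $0$. The initial state has three kinds of actions.
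\begin{itemize}
\item The \emph{optimal} action pays $2\Delta$ and leads to a uniform state among all clusters.
\item For each cluster, $J$ \emph{side} actions pay $0$ and lead to a uniform state of that cluster.
\item The other actions, of which there are at least $n$, are \emph{safe}. They pay $1/2+\Delta$ and lead to $s_0$.
\end{itemize}
With good actions at step 2, the three kinds have values $V^\star$, $V^\star-2\Delta$ and $V^\star-\Delta$, respectively.

\paragraph{A typical event for the noise}
Embed the walks $B(x)$ in independent standard Brownian motions. Fix a power of two $T\in[2,2K]$. Let $Y_i(k)$ be the sum of $B_k(x)$ over the good pairs of cluster $i$, divided by $\sqrt{LT}$. Then $z\mapsto Y_i(zT)$ is a standard Brownian motion. Put $y_i:=\max(\rho,\max_{[0,T]}Y_i)$. We call cluster $i$
\begin{itemize}
\item \emph{quiet} if each of its side actions has $B\le\rho\sqrt{LT}/J$ on $[0,T]$;
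\item \emph{low} if it is quiet and $Y_i\le-1$ on $[T/2,T]$;
\item \emph{open} if one of its side actions has $B\ge\sqrt T$ on all of $[T/2,T]$.
\end{itemize}
Define
\[
\alpha_i:=\frac{\one\{i\text{ is low}\}}{y_i},\qquad
\beta_i:=\one\{i\text{ is not open}\}\Big(1+\max_{[0,T]}|Y_i|\Big).
\]
The pairs $(\alpha_i,\beta_i)$ are i.i.d.\ over $i$, and their law does not depend on $T$.

For $0<y\le1$, the reflection principle gives $\P(\max_{[0,T/4]}Y_i\le y/2)\ge cy$. The event $\{Y_i(T/4)\le-1\}$ has constant probability, and both events are decreasing in the Brownian increments. By Harris's inequality, their intersection has probability at least $cy$. Given this intersection, with constant probability the later increments keep $Y_i\le0$ on $[T/4,T/2]$ and $Y_i\le-1$ on $[T/2,T]$. Therefore
\[
\P\big(\max\nolimits_{[0,T]}Y_i\le y,\ Y_i\le-1\text{ on }[T/2,T]\big)\ge cy .
\]
Quietness is independent of $Y_i$. If it has probability at least $1/2$, then
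\[
\E\alpha_i\ge\int_1^{1/\rho}\frac c{2z}\,dz=\frac c2\log\frac1\rho .
\]
By independence we also have $\E\beta_i\le C(1-c)^J$.

Choose $\rho$ so that $\frac c2\log(1/\rho)\ge401$. Then choose $J$ so that $\E\beta_i\le\rho/2$, and then $L$ so that quietness has probability at least $1/2$. Let $\mathcal T_T$ be the event that the following hold.
\begin{enumerate}
\item[(a)] Some safe action, and some action at $s_0$, have $B\ge\sqrt T$ on all of $[T/2,T]$.
\item[(b)] The optimal action has $B\le\rho n\sqrt{LT}/2$ on $[0,T]$.
\item[(c)] $\frac1n\sum_i\alpha_i\ge400$ and $\frac1n\sum_i\beta_i\le\rho$.
\end{enumerate}
Each part of (a) has at least $n$ independent chances of constant probability. Part (b) is a Gaussian tail bound, and (c) concerns averages of independent subgaussian variables. Thus $\P(\mathcal T_T^c)\le Ce^{-cn}$.

There are at most $\log_2(2K)$ values of $T$. If the constant in $K\le\exp(e^{cS})$ is small and $S$ is large, then $\Ev$ and all the events $\mathcal T_T$ hold together with probability at least $1/2$. We assume from now on that they do.

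\paragraph{Estimated values}
By (a), \eqref{eq:value} and \eqref{eq:walk}, some safe policy is not underestimated in each episode $k\ge1$. Hence
\begin{equation}\label{eq:floor}
\hat V^{\pi_k}_k\ge V^\star-\Delta .
\end{equation}
Define the scale
\[
\nu=\nu_T:=\omega\sqrt{LT}/\Delta .
\]
Call episode $k$ \emph{clean} if $k\ge1$ and $\pi_k$ takes the good action at every cluster state that it reaches with positive probability. In any other episode $k\ge1$, we have $V^{\pi_k}\le V^\star-1/(2S)$, so $\hat V^{\pi_k}_k-V^{\pi_k}\ge1/(4S)$ by \eqref{eq:floor}. By \eqref{eq:G}, the number of episodes before $T$ that are not clean is at most
\[
1+4SG\sqrt T\le C\nu/\ell^2 .
\]
We also have $\lambda_T\le\nu/\ell^2$.

At a time $k<T$, let $F_i$ be the number of past plays of side actions of cluster $i$, plus $1/n$ times the number of past plays of the optimal action. Suppose that $F_i\ge\rho\nu/2$. By the last two bounds and Lemma~\ref{lem:value}, every good pair $x$ of cluster $i$ satisfies
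\[
D_k(x)=\frac{F_i}L\big(1+O(\ell^{-2})\big),\qquad
\hat r_k(x)-\frac12=\frac{\omega B_k(x)+O(\omega\sqrt T/\ell)}{D_k(x)} .
\]
Since $|B_k(x)|\le C_0\sqrt{\ell T}$, these reward errors are at most $1$ in absolute value. Their average $U_i$ over the cluster is
\begin{equation}\label{eq:cluster}
U_i=\big(Y_i(k)+o(1)\big)\frac{\Delta\nu}{F_i}.
\end{equation}

Let $\pi$ play a side action or the optimal action, denoted $x$, and then good actions. Suppose that every cluster it reaches has $F_i\ge\rho\nu/2$. In \eqref{eq:value}, replacing $\hat P_k(\cdot|x)$ by $P(\cdot|x)$ in the weights at step 2 costs at most $\lambda_k/D_k(x)$. Hence
\begin{equation}\label{eq:root}
\hat V^\pi_k-V^\pi=\frac{\omega B_k(x)+O(\omega\sqrt T/\ell)}{D_k(x)}+
\begin{cases}
U_i,&x\text{ a side action of cluster }i,\\
\frac1n\sum_iU_i,&x\text{ the optimal action}.
\end{cases}
\end{equation}

\paragraph{The optimal action is rarely played}
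We claim that, for every power of two $T\le2K$, the optimal action is played at most $\rho n\nu_T$ times before episode $T$. This is clear for $T=1$.

Suppose that the claim holds for $T/2$ and fails for $T$. Since $\nu_{T/2}=\nu/\sqrt2$, at least $\rho n\nu/4$ plays of the optimal action occur in $[T/2,T)$ while its count lies in $[\rho n\nu/\sqrt2,\rho n\nu]$. For large $S$, one of them is clean. Call its episode $k^\ast$. At that time, the optimal action has contributed between $\rho\nu/\sqrt2$ and $\rho\nu$ to every $F_i$, so \eqref{eq:cluster} and \eqref{eq:root} apply to all clusters.

\emph{Step 1: every quiet cluster has $F_i\le32y_i\nu$ at time $k^\ast$.} Put $\bar F:=32y_i\nu$ and suppose otherwise. The plays before $k^\ast$ that start with $F_i\ge\bar F/2$ add at least $\bar F/2-1$ to $F_i$. The optimal action accounts for at most $\rho\nu\le\bar F/32$ of this. Episodes that are not clean account for at most $\bar F/32$. Side actions played while their own count is below $\bar F/(8J)$ account for at most $\bar F/8+J$.

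There is therefore a clean episode $k<k^\ast$ in which $F_i\ge\bar F/2$ and a side action of cluster $i$ is played with own count at least $\bar F/(8J)$. By quietness, \eqref{eq:cluster} and \eqref{eq:root},
\[
\hat V^{\pi_k}_k-V^{\pi_k}\le\frac{9\rho\Delta\nu}{\bar F}+\frac{3y_i\Delta\nu}{\bar F}\le\frac{12}{32}\Delta .
\]
Since $V^{\pi_k}=V^\star-2\Delta$, this contradicts \eqref{eq:floor}.

\emph{Step 2: the optimal action cannot be greedy at time $k^\ast$.} Let $q:=\hat V^{\pi_{k^\ast}}_{k^\ast}-V^\star$. By \eqref{eq:floor}, $q+2\Delta\ge0$. At time $k^\ast$ we have three bounds.
\begin{itemize}
\item If cluster $i$ is open, one of its side actions has a nonnegative first term in \eqref{eq:root}. Its estimated value does not exceed that of the greedy policy, so $U_i\le q+2\Delta$.
\item If cluster $i$ is not open, then \eqref{eq:cluster} and $F_i\ge\rho\nu/2$ give $U_i\le2\Delta\beta_i/\rho$.
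\item If cluster $i$ is low, then \eqref{eq:cluster} and Step 1 give $U_i\le-\Delta\alpha_i/64$.
\end{itemize}
Using the third bound for low clusters and one of the first two for the others, we obtain for every $i$
\[
U_i\le q+2\Delta+2\Delta\beta_i/\rho-\Delta\alpha_i/64 .
\]
By (c), it follows that
\[
\frac1n\sum_iU_i\le q+4\Delta-\frac{400}{64}\Delta<q-2\Delta .
\]
On the other hand, the optimal action has count at least $\rho n\nu/\sqrt2$. By (b), its first term in \eqref{eq:root} is at most $\Delta$, so $q\le\Delta+\frac1n\sum_iU_i$. This contradiction proves the claim.

\paragraph{Conclusion}
Take the power of two $T\in[K,2K)$. Every episode in which the optimal action is not played has regret at least $\Delta$. With probability at least $1/2$, therefore,
\[
\Regret(K)\ge\Delta(K-\rho n\nu_T)\ge\Delta K-2S\omega\sqrt K .
\]
Since regret is nonnegative, the theorem follows. \qed

\end{document}
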